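# BAYES AND MINIMAX SEARCH, WITH AN $O(\sqrt{\log n})$ APPROXIMATION FOR CUTWIDTH AND PATHWIDTH

Claude

*Autonomous unpublished manuscript*

Boxes joined by weighted links are searched one at a time, in any order. The load at a box is the weight of the links that are open when it is searched. We prove that every lottery over search strategies can be replaced by a single strategy whose load at each box is at most an absolute constant times the expected load there. Hence the minimax load over nonrandomized strategies is within a constant factor of the Bayes risk under a least favorable prior. The proof is constructive. It gives randomized polynomial-time $O(\sqrt{\log n})$ approximations for the cutwidth and the pathwidth of undirected graphs with $n$ vertices.

*Key words and phrases.* Search theory, sequencing, least favorable prior, elimination of randomization, cutwidth, pathwidth.

## 1. Two sequential problems

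Let $V$ be a set of $n$ boxes. There are $m$ *links*, each a nonempty subset of $V$ with a positive rational weight. A set $B$ *splits* a link if it contains some but not all of its boxes. Let $f(B)$ be the weight of the links split by $B$. Then $f(B)=f(V-B)$, and

$$f(A\cap B)+f(A\cup B)\le f(A)+f(B). \tag{1.1}$$

A link split by a union, intersection or difference of sets is split by one of those sets.

A *strategy* $\sigma$ is a permutation of $V$. Let $B_k(\sigma)$ consist of $k$ and the boxes searched before it. A link is *open* at $k$ if it contains a box searched no later than $k$ and a box searched no earlier than $k$. The *load* $L(k,\sigma)$ is the weight of the links open at $k$. One may think of a link as a guard who must stay on duty from the first of its boxes to the last.

In the first problem an object is in box $k$ with probability $p_k$, and we wish to minimize the Bayes risk

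$$R(p,\sigma)=\sum_k p_kL(k,\sigma).$$

A sum of this kind is what the ratio rule of Kadane and Simon (1977) leaves undecided. In their search for a single object, box $k$ has cost $c_k$, and precedence constraints restrict the order. Write $P(B)$ and $C(B)$ for the probability and cost of a set. Their decomposition reduces the problem to the case in which no initial set has a larger ratio $P/C$ than the whole set. In that case the max-flow min-cut theorem gives weights on the precedence arcs such that $f(B)=C(B)/C(V)-P(B)$ for every initial set $B$. The expected cost of a feasible strategy is then a constant plus $\sum_k c_kf(B_k(\sigma))$. In this paper we keep the charge for open links but allow every order.

For a graph with the uniform prior, the first problem is optimal linear arrangement. It has been studied by Adolphson and Hu (1973), Rao and Richa (2005), Feige and Lee (2007), and Charikar, Hajiaghayi, Karloff and Rao (2010). The approximation ratio $O(\sqrt{\log n})$ was reached in the recent paper [6].

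In the second problem there is no prior, and we seek a strategy attaining

$$M=\min_\sigma\max_k L(k,\sigma).$$

It contains two standard problems.

(i) Let the boxes be the vertices of a weighted graph and the links its edges. Then $f(B_k)\le L(k,\sigma)\le f(B_k)+f(B_k-\{k\})$. So $M$ lies between the *cutwidth*, $\min_\sigma\max_k f(B_k(\sigma))$, and twice the cutwidth.

(ii) Let the boxes be the edges of a graph without isolated vertices, and let the edges at each vertex form a link of weight 1. The sets of links open at successive boxes are the bags of a path decomposition. Conversely, given a path decomposition, assign each edge to a bag containing it and search the edges in the order of their bags. Each load is then at most the size of a bag. So $M$ is the *pathwidth* plus one. This is also the number of searchers needed to catch a fugitive by node search (Kirousis and Papadimitriou (1985)).

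For cutwidth and pathwidth, recursive bisection gives the ratio $O(\log^2n)$ (Leighton and Rao (1999)). Better separators reduce it to $O(\log^{3/2}n)$ (Arora, Rao and Vazirani (2009); Feige, Hajiaghayi and Lee (2008)). Bansal, Katzelnick and Schwartz (2024) obtained $\log^{1+o(1)}n$. Anand (2026) improved on this, by a method that gives $O(\log n)$ even under precedence constraints. We know of no earlier ratio of smaller order than $\log n$ for general graphs.

## 2. A theorem connecting the two problems

A *lottery* is a probability distribution on strategies. As an input it is a list of strategies with positive rational probabilities. Expectations below refer to a strategy $\sigma$ drawn from the lottery. Let $K=10^{13}$; no attempt has been made to reduce this number.

**THEOREM 1.** *For every lottery there is a strategy $\tau$ such that*

$$L(k,\tau)\le K\,E\,L(k,\sigma)\qquad\text{for every box }k.$$

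*It can be found deterministically in polynomial time.*

**THEOREM 2.** *Let $v=\max_p\min_\sigma R(p,\sigma)$. Then $v\le M\le Kv$.*

PROOF. The first inequality is clear. By the minimax theorem some lottery has $E\,L(k,\sigma)\le v$ for all $k$. Apply Theorem 1. □

**THEOREM 3.** *A randomized polynomial-time algorithm finds, with probability at least $2/3$, a strategy whose largest load is $O(\sqrt{\log(n+m)})\,M$. In particular, for undirected graphs with $n$ vertices it finds a layout within a factor $O(\sqrt{\log n})$ of the cutwidth, for arbitrary positive edge weights, and a path decomposition within the same factor of the pathwidth.*

Theorem 3 is proved in Section 5. Theorem 1 rests on a partition in which every box can pay for the boundaries of its own part. For $U\subseteq V$, let $J(k,\sigma;U)$ be the weight of the links that are open at $k$ and are not contained in $U$. It is nonincreasing in $U$.

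**LEMMA 1.** *Suppose $n\ge2$ and every link has at least two boxes. In polynomial time one can find a chain $\varnothing=S_0\subset S_1\subset\cdots\subset S_q=V$, with $q\ge2$ and nonempty parts $X_i=S_i-S_{i-1}$, such that*

$$f(S_{i-1})+f(S_i)\le K\,E\,J(k,\sigma;X_i)\qquad\text{for all }i\text{ and all }k\in X_i. \tag{2.1}$$

PROOF OF THEOREM 1. A link with one box adds the same load under every strategy, so such links may be deleted. We use induction on $n$, the case $n=1$ being trivial.

Take the chain of Lemma 1. For each $i$, restrict the lottery to $X_i$ and keep only the links contained in $X_i$. The load at $k$ in this smaller problem is $L(k,\sigma)-J(k,\sigma;X_i)$. Order $X_i$ by the inductive hypothesis, and let $\tau$ search $X_1,\dots,X_q$ in turn.

A link that is open at $k\in X_i$ under $\tau$ is either contained in $X_i$ or split by $S_{i-1}$ or $S_i$. Adding (2.1) to the inductive bound proves the inequality. There are fewer than $2n$ recursive calls. □

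Sections 3 and 4 prove Lemma 1. In them every link has at least two boxes, and a *prefix* means a set $B_k(\sigma)$ with $\sigma$ in the list. Every minimization over subsets in these sections is the minimization of a submodular function between two given sets, and so takes polynomial time.

## 3. Light sets and solid sets

Fix the constants

$$\gamma=1/400,\qquad\theta=\gamma/4,\qquad N=512/\gamma,\qquad K_1=1.1\times10^8 .$$

Let $t>0$. A set $X$ is *$t$-light* if $E\,J(k,\sigma;X)\ge\theta t/8$ for every $k\in X$. Such a set can pay for boundaries of order $t$.

Let $\nu$ be a nonnegative measure on $V$. A strategy $\sigma$ is *$(\nu,t)$-firm at $k$* if

$$J(k,\sigma;U)+f(U)+\nu(U)\ge t\qquad\text{for every }U\subseteq V. \tag{3.1}$$

A set $X$ is *$t$-solid* if there is a measure $\nu$ with $\nu(V)\le32t$ such that, for each $k\in X$, the strategy $\sigma$ is $(\nu,t)$-firm at $k$ with probability at least $7/8$. Whenever a set is declared solid below, the measure is produced with it. Subsets of light sets are light, and subsets of solid sets are solid.

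The main step is to cut a solid set into parts that either can pay now or are solid at a larger scale.

**LEMMA 2.** *Let $X$ be $t$-solid. In polynomial time one can find a chain $\varnothing=U_0\subseteq\cdots\subseteq U_q=V$ such that $f(U_j)\le K_1t$ for all $j$, and each set $X\cap(U_j-U_{j-1})$ is $t$-light or $4t$-solid.*

Until this lemma is proved, fix $X$, $t$ and the measure $\nu$. Put

$$r(U)=f(U)+\nu(U),\qquad g(Y)=\min_{U\supseteq Y}r(U).$$

The function $g$ is nondecreasing and subadditive. We call a set $Y$

- *negligible* if $g(Y)\le\gamma t$;
- *admissible* if $Y\cap X$ is $t$-light or $4t$-solid;
- *heavy* if some $k\in Y\cap X$, called a *witness*, has $E\,J(k,\sigma;Y)<\theta t/8$.

A set that is not heavy is admissible, and subsets of admissible sets are admissible.

For a heavy set $Y$ with witness $k$, call $\sigma$ *good* if it is $(\nu,t)$-firm at $k$ and $J(k,\sigma;Y)\le\theta t$. By Markov's inequality, $\sigma$ is good with probability greater than $3/4$.

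**LEMMA 3.** *A heavy set $Y$ has $g(Y)\ge(1-\theta)t$. Negligible sets and single boxes are admissible.*

PROOF. Take a good strategy. If $U\supseteq Y$ then $J(k,\sigma;U)\le\theta t$, and (3.1) gives $r(U)\ge(1-\theta)t$. In particular a negligible set is not heavy.

If $k\in X$, then (3.1) with $U=\varnothing$ gives $E\,J(k,\sigma;\{k\})=E\,L(k,\sigma)\ge7t/8$. So a single box is not heavy. □

**LEMMA 4.** *Let $|Y|\ge2$ and $r(Y)\le128t$. One can either show that $Y$ is $4t$-solid, or divide $Y$ into two nonempty sets, each of which has $r\le128t$ or is $4t$-solid with $r\le256t$.*

PROOF. Define a measure $\nu'$ on $Y$ as follows. Start with the restriction of $\nu$. Add the weight of each link split by $Y$ at one of its boxes in $Y$. Then add mass at any box of $Y$ to make the total $128t$. Write $r'=f+\nu'$. For every $D\subseteq V$,

$$r(Y\cap D)\le r'(D). \tag{3.2}$$

Indeed, a link split by $Y\cap D$ is either split by $D$, or is contained in $D$ and split by $Y$.

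Consider each $k\in Y$ and each $\sigma$ in the list that is not $(\nu',4t)$-firm at $k$. There is a set $U$ with $J(k,\sigma;U)+r'(U)<4t$. Let $D_1$ consist of $U$, $k$ and the boxes before $k$. Let $D_2$ consist of $U$, $k$ and the boxes after $k$. A link split by $D_i$ is not contained in $U$, and it is either split by $U$ or open at $k$. Hence $f(D_i)<4t$. There are three cases.

(a) Suppose $4t<\nu'(D_i)<124t$ for some $i$. By (3.2), applied to $D_i$ and its complement, $Y\cap D_i$ and $Y-D_i$ both have $r\le128t$. Both are nonempty, so we are done.

(b) Suppose $\nu'(D_1)\ge124t$ and $\nu'(D_2)\ge124t$. Since $D_1\cap D_2=U\cup\{k\}$ and $\nu'(U)<4t$, we have $\nu'(\{k\})>116t$ and $k\notin U$. Thus $f(\{k\})\le J(k,\sigma;U)<4t$. Now $r(\{k\})\le36t$, and (3.2) gives $r(Y-\{k\})\le16t$. Again we are done.

(c) Otherwise $r'(D_1)<8t$ or $r'(D_2)<8t$.

Suppose that (c) holds for every such pair $(k,\sigma)$. For a given $\sigma$, take the set $D_1$ of the last box with $r'(D_1)<8t$, and the set $D_2$ of the first box with $r'(D_2)<8t$. Use the empty set if there is no such box. The union $C_\sigma$ of these two sets contains every box of $Y$ at which $\sigma$ is not $(\nu',4t)$-firm, and $r'(C_\sigma)<16t$.

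Let $\phi(u)$ be the probability that $u\in C_\sigma$. The oscillation of $\phi$ on a link is at most the probability that $C_\sigma$ splits the link. Therefore

$$\int_0^1r'(\{\phi>s\})\,ds\le E\,r'(C_\sigma)<16t .$$

So for some $s\le1/8$ the set $C=\{\phi>s\}$ has $r'(C)<128t$.

The set $Y-C$ is nonempty, because $\nu'(C)<128t$. It is $4t$-solid, with measure $\nu'$. By (3.2), $r(Y\cap C)\le128t$ and $r(Y-C)\le256t$. If $Y\cap C$ is empty, $Y$ itself is $4t$-solid. □

Call $Y$ *divisible* if there is a prefix $B$ such that neither $Y\cap B$ nor $Y-B$ is negligible, and the links meeting both of them weigh at most $\theta t$. Only prefixes are involved, so this can be tested in polynomial time.

**LEMMA 5.** *A nonempty set $Y$ with $r(Y)\le256t$ can be partitioned into at most $N$ indivisible sets, each with $r\le r(Y)$.*

PROOF. Divide for as long as possible. When a set $A$ is divided into $A'$ and $A''$,

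$$r(A')+r(A'')\le r(A)+2\theta t,\qquad r(A')>\gamma t,\qquad r(A'')>\gamma t .$$

So neither part has larger $r$ than $A$. If there are $q\ge2$ parts at the end, then $q\gamma<256+2\theta q$. This gives $q<N$. □

These lemmas produce a *tree* on any nonempty set $A$ with $r(A)\le128t$. The root is $A$, and its children are given by Lemma 5. Any other node is a leaf if it is a single box or is known to be $4t$-solid. If not, apply Lemma 4 to it. Either it becomes a leaf, or it is divided in two, and Lemma 5 applied to the two parts gives its children.

The tree has at most $2n$ nodes, and each node has at most $2N$ children. Every leaf is admissible. Every node other than the root is indivisible and has $r\le256t$.

## 4. Search at one scale

Searching the branches of the tree one after another would let their boundaries accumulate. We avoid this by showing that the heavy parts of the tree lie along a line.

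A *bead* is a heavy node, other than the root, with no heavy child. Distinct beads are disjoint. Every heavy node other than the root contains a bead.

For a bead $Z$, a *$Z$-cut* is a prefix $B$ such that the links split by $B$ and not contained in $Z$ weigh at most $\theta t$. Let $Y$ be a heavy node disjoint from $Z$. Since $Y$ is indivisible, one of $Y\cap B$ and $Y-B$ is negligible. By Lemma 3 the other is not. Of the sets $B$ and $V-B$, the one whose intersection with $Y$ is not negligible is the *side* of $Y$. A bead contained in $Y$ has the same side as $Y$.

We say that $Z$ *separates* two other beads if they have different sides for some $Z$-cut. Not being separated by $Z$ is an equivalence relation on the other beads.

**LEMMA 6.** *Among any three beads of a tree, one separates the other two.*

PROOF. Choose a witness for each. Some strategy $\sigma$ is good for all three. Name the beads $Z_1,Z_2,Z_3$ so that $\sigma$ searches their witnesses in the order $k_1,k_2,k_3$. Then $B=B_{k_2}(\sigma)$ is a $Z_2$-cut.

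Suppose $Z_1\cap B$ is negligible, and choose $U\supseteq Z_1\cap B$ with $r(U)\le\gamma t$. A link that is contained in $Z_1$ and open at $k_1$ meets $Z_1\cap B$. So it is contained in $U$ or split by $U$. The other links open at $k_1$ weigh at most $\theta t$. Hence

$$J(k_1,\sigma;U)+r(U)\le(\theta+2\gamma)t<t,$$

which contradicts firmness. Thus the side of $Z_1$ is $B$. In the same way the side of $Z_3$ is $V-B$. □

**LEMMA 7.** *One can partition $V$ into regions, and build a tree on each, so that*

(a) *the links meeting more than one region weigh at most $t$;*

(b) *among any three beads of one tree, exactly one separates the other two.*

PROOF. Begin with the single region $V$. While (a) holds, each region has $r\le33t$, so its tree can be built.

Suppose (b) fails in a region $A$. By Lemma 6 there are beads $Z_1,Z_2,Z_3$ such that $Z_1$ separates $Z_2$ from $Z_3$ and $Z_2$ separates $Z_1$ from $Z_3$. Let $D_1$ and $D_2$ be the sides of $Z_3$ for the two cuts. Choose $U_1\supseteq Z_2\cap D_1$ and $U_2\supseteq Z_1\cap D_2$ with $r(U_i)\le\gamma t$. Put

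$$W=(D_1\cap D_2)\cup U_1\cup U_2 .$$

A link split by $W$ but by neither $U_i$ meets $(D_1\cap D_2)-(U_1\cup U_2)$, a set disjoint from $Z_1\cup Z_2$. Such a link is also split by $D_1$ or $D_2$. Therefore $f(W)\le(2\gamma+2\theta)t\le3\gamma t$.

Each of $Z_3-W$ and $Z_1\cap W$ is contained in the union of two negligible sets. By Lemma 3 and subadditivity, both $g(A\cap W)$ and $g(A-W)$ are at least $(1-\theta-2\gamma)t$. Replace $A$ by these two regions and build new trees on them.

During the first 64 replacements, the links meeting more than one region weigh at most $192\gamma t=0.48t$. Each new region therefore has

$$\nu\ge(1-\theta-2\gamma-0.48)t>t/2 .$$

Since $\nu(V)\le32t$, fewer than 64 replacements can occur. □

**LEMMA 8.** *The beads of each of these trees can be numbered $Z_1,\dots,Z_h$ so that, for $1<i<h$, some $Z_i$-cut has all earlier beads on one side and all later beads on the other.*

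PROOF. Assume $h\ge3$. We first find a bead that separates no pair. Among all beads $a$ and all equivalence classes $\mathscr C$ for $a$, choose a pair with $\mathscr C$ as small as possible, and take $e\in\mathscr C$.

If $e$ separates some pair, then $e$ has a class $\mathscr C'$ not containing $a$. For $c\in\mathscr C'$, Lemma 7(b) shows that $a$ does not separate $e$ from $c$. So $\mathscr C'\subseteq\mathscr C-\{e\}$, contrary to the choice of $\mathscr C$.

Put $e$ first. For other beads write $a<b$ if $a$ separates $e$ from $b$. By Lemma 7(b), exactly one of $a<b$ and $b<a$ holds.

Suppose $a<b$ and $b<c$. Then $b$ separates $e$ from $c$ but not from $a$, so it separates $a$ from $c$. Hence $a$ does not separate $b$ from $c$, and it follows that $a<c$. Thus the order is linear, and the beads after $a$ form one class for $a$. The beads before $a$ form the class of $e$. Any $a$-cut distinguishing these two classes has the required property. □

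The cuts in Lemma 8 may come from different strategies, and need not be nested. The next lemma removes this difficulty.

**LEMMA 9.** *Let $S_0=\varnothing,S_1,\dots,S_q=V$ satisfy $f(S_j)\le b$. Suppose each $S_j$ is either a subset of $S_{j-1}$, or a superset with $S_j-S_{j-1}$ admissible. Then one can find an increasing chain from $\varnothing$ to $V$, with admissible differences, all of whose members have $f\le b$.*

PROOF. At step $j$ we keep such a chain from $\varnothing$ to a set $T\supseteq S_j$, where $T$ minimizes $f$ among the sets between $S_j$ and $T$.

If $S_{j+1}\supseteq S_j$, append $T\cup S_{j+1}$. The new difference is admissible. Also $f(T\cap S_{j+1})\ge f(T)$, so (1.1) gives $f(T\cup S_{j+1})\le f(S_{j+1})\le b$. If $S_{j+1}\subseteq S_j$, append nothing.

In either case let $T'$ minimize $f$ between $S_{j+1}$ and the last member of the chain. Intersect every member $U$ with $T'$. Since $f(U\cup T')\ge f(T')$, (1.1) gives $f(U\cap T')\le f(U)$. The differences only shrink, and the new chain ends at $T'$. □

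PROOF OF LEMMA 2. Consider a region $A$ with beads $Z_1,\dots,Z_h$, and first suppose $h\ge2$. Put $H_1=\varnothing$ and $H_h=V$. For $1<i<h$, let $H_i$ be the side of the earlier beads in Lemma 8, with $Z_i$ removed. Then $f(H_i)\le257t$.

We pass from $H_i$ to $H_{i+1}$ as follows. Mark the nodes on the paths from the root to $Z_i$ and to $Z_{i+1}$. The unmarked children of marked nodes, together with any marked leaves, partition $A$. For each part $Y$ we claim that

$$Y\cap(H_{i+1}-H_i)\quad\text{is admissible.} \tag{4.1}$$

This is clear if $Y$ is a leaf or is not heavy. Otherwise $Y$ is disjoint from $Z_i\cup Z_{i+1}$ and contains a bead $Z_j$ with $j\ne i,i+1$. If $j<i$, then $Y-H_i$ is negligible. If $j>i+1$, then $Y\cap H_{i+1}$ is negligible. Either way (4.1) follows from Lemma 3.

Remove the parts from $A$ one at a time. First descend the path to $Z_i$, removing at each node the parts found there. Then descend the rest of the path to $Z_{i+1}$ in the same way. At every moment the remaining set $Q$ consists of children of one node and at most one further node. Thus $f(Q)\le256(2N+1)t$.

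As $Q$ shrinks from $A$ to $\varnothing$, the set

$$A\cap\bigl(H_i\cup(H_{i+1}-Q)\bigr)$$

grows from $A\cap H_i$ to $A\cap(H_i\cup H_{i+1})$. Its increments are admissible by (4.1). Follow it by the subset $A\cap H_{i+1}$. Doing this for $i=1,\dots,h-1$ leads from $\varnothing$ to $A$.

If $h\le1$, mark only the root and the path to the bead, if there is one. Every part is then admissible, and a single descent leads from $\varnothing$ to $A$.

Treat the regions in turn, adding the completed regions to every set. Each set in the resulting sequence has

$$f\le t+2\cdot257t+256(2N+1)t\le K_1t .$$

Lemma 9 completes the proof. □

Let $\lambda$ be the least value of $f$ on nonempty proper subsets of $V$. When $\lambda>0$, the following algorithm produces the chain of Lemma 1.

**ALGORITHM 1.**

0. Set $t=\lambda$. Begin with the chain $\varnothing\subset V$, and call its only part unfinished.
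1. For each unfinished part $X=T-S$, where $S\subset T$ are consecutive members, apply Lemma 2 to $X$. Insert the sets $S\cup(U_j\cap T)$ between $S$ and $T$, omitting repetitions.
2. Call the new parts that are $t$-light finished. The others are $4t$-solid and remain unfinished.
3. If every part is finished, stop. Otherwise replace $t$ by $4t$ and return to step 1.

PROOF OF LEMMA 1. If $\lambda=0$, take $\varnothing\subset S\subset V$ with $f(S)=0$. Suppose $\lambda>0$, and let $\nu$ put mass $\lambda$ on one box. Then (3.1) holds with $t=\lambda$ for every $k$ and $\sigma$. Its first term suffices if $U=\varnothing$, its third if $U=V$, and its second otherwise. So $V$ is $\lambda$-solid, and Algorithm 1 can start.

Whenever step 1 begins, every unfinished part $T-S$ has $f(S)\le K_1t/2$ and $f(T)\le K_1t/2$. This is true initially. It is preserved because each inserted set has

$$f\le f(S)+f(T)+K_1t\le2K_1t=K_1(4t)/2 .$$

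Hence a part finished at scale $t$ has two boundaries of total weight at most $4K_1t$. Each of its boxes has $E\,J\ge\theta t/8$. Since $32K_1/\theta<K$, (2.1) holds. The set $V$ is not light, so there are at least two parts.

Taking $U=\varnothing$ in (3.1) shows that no nonempty set is $t$-solid once $t$ exceeds the total weight of the links. So the number of rounds is polynomial in the length of the input. □

This completes the proof of Theorem 1.

## 5. Bayes strategies and a combined algorithm

To prove Theorem 3 we need a lottery whose expected loads are all small. It is assembled from approximate Bayes strategies.

Those strategies are found by ignoring transitivity, an idea that is not new. Ambühl and Mastrolilli (2009) showed that transitivity can be ignored in the scheduling form of the single-object problem of Kadane and Simon. The corresponding statement for linear arrangement, conjectured by Pelsmajer, Schaefer and Štefankovič, is the basis of [6]. We include a proof because we need arbitrary priors and links. It uses the pivoting operation of Ailon, Charikar and Newman (2008).

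A *tournament* is a family of sets $(B_k)_{k\in V}$ such that $k\in B_k$ and, for $i\ne k$, exactly one of $i\in B_k$ and $k\in B_i$ holds.

**LEMMA 10.** *Given a tournament and a positive prior $p$, one can find in polynomial time a strategy $\sigma$ with $\sum_kp_kf(B_k(\sigma))\le\sum_kp_kf(B_k)$.*

PROOF. To pivot at $k$, replace $B_i$ by $B_i\cap B_k$ if $i\in B_k$, and by $B_i\cup B_k$ otherwise. The result is a tournament. Let $\Delta_k$ be the change in $\sum_ip_if(B_i)$. By (1.1),

$$\sum_kp_k\Delta_k=\sum_{\{i,k\}}p_ip_k\bigl[f(B_i\cap B_k)+f(B_i\cup B_k)-f(B_i)-f(B_k)\bigr]\le0 .$$

Call $k$ settled if $B_i\subseteq B_k$ for all $i\in B_k$, and $B_i\supseteq B_k$ for all other $i$. A settled box has $\Delta_k=0$. So if any box is unsettled, some unsettled box has $\Delta_k\le0$. Pivoting there settles it and keeps the settled boxes settled. After at most $n$ pivots, the sets are the initial segments of a strategy. □

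We also use the following theorem of Agarwal, Charikar, Makarychev and Makarychev (2005). Given weighted clauses of two literals on $q$ Boolean variables, a randomized polynomial-time algorithm finds an assignment whose violated weight is $O(\sqrt{\log q})$ times the minimum. Repetition makes its probability of failure exponentially small.

**LEMMA 11.** *For any positive rational prior $p$, a strategy with $R(p,\sigma)\le\alpha\min_\tau R(p,\tau)$, where $\alpha=O(\sqrt{\log(n+m)})$, can be found in randomized polynomial time.*

PROOF. Let the literal $x_{ik}$ stand for $i\in B_k$, with $x_{ki}=\neg x_{ik}$. For each link $e$ and box $k\notin e$, introduce variables $y_{ek}$ and $z_{ek}$ and the clauses

$$x_{ik}\Rightarrow y_{ek}\quad(i\in e),\qquad z_{ek}\Rightarrow x_{ik}\quad(i\in e),\qquad y_{ek}\Rightarrow z_{ek}.$$

Give each of them weight $p_k$ times the weight of $e$. For a given tournament, the least number of these clauses that must be violated is one if $B_k$ splits $e$, and zero otherwise.

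Let $d_k$ be the weight of the links containing $k$, and put $d=\sum_kp_kd_k$. A strategy $\tau$ gives an assignment with violated weight $R(p,\tau)-d$. An assignment with violated weight $w$ gives a tournament with $\sum_kp_kf(B_k)\le w+d$. Since $L(k,\sigma)\le f(B_k(\sigma))+d_k$, Lemma 10 then gives a strategy with $R(p,\sigma)\le w+2d$. Now apply the quoted theorem, noting that $d\le\min_\tau R(p,\tau)$. □

The remaining step is the method of multiplicative weights; see Arora, Hazan and Kale (2012). Let $\Gamma$ be the total weight of the links, and assume $n\ge2$ and $m\ge1$.

**ALGORITHM 2.**

0. Set $u_k=1$ for every box, and $T=\lceil m\ln n\rceil$.
1. For $s=1,\dots,T$, apply Lemma 11 to the prior proportional to $u$, obtaining $\sigma_s$. Then multiply each $u_k$ by $1+L(k,\sigma_s)/\Gamma$.
2. Apply Theorem 1 to the uniform lottery on $\sigma_1,\dots,\sigma_T$.

PROOF OF THEOREM 3. By repetition we may arrange that, with probability at least $2/3$, every call in step 1 succeeds. Each $\sigma_s$ then has Bayes risk at most $\alpha M$. So each round multiplies $\sum_ku_k$ by at most $\exp(\alpha M/\Gamma)$. Since $1+x\ge2^x$ on $[0,1]$, every box $k$ satisfies

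$$2^{\sum_sL(k,\sigma_s)/\Gamma}\le n\exp(T\alpha M/\Gamma).$$

No link weighs more than $M$, so $\Gamma\le mM$. Taking logarithms,

$$\frac1T\sum_sL(k,\sigma_s)\le\frac{(\alpha+1)M}{\ln2}.$$

Step 2 therefore returns a strategy whose largest load is at most $2K(\alpha+1)M$. The statements about cutwidth and pathwidth follow from (i) and (ii) of Section 1. □

## 6. Conclusion

The new results are Theorem 1 and its consequences, Theorems 2 and 3. The proof of Theorem 3 shows more generally that any $\alpha$-approximation for the Bayes problem with arbitrary priors gives an $O(\alpha)$-approximation for the minimax problem. As a function of $n$, the ratio for pathwidth now matches that of Feige, Hajiaghayi and Lee (2008) for treewidth.

Several parts of the argument have precedents. When the load is replaced by elapsed time, a statement like Theorem 1 holds with constant 2, by sorting on expected completion times (Hall, Schulz, Shmoys and Wein (1997)). That argument depends on the cost increasing along the search, which the load does not. The tree of Section 3 is modelled on the construction of Robertson and Seymour (1995). Lemma 6 is a probabilistic relative of the three-branch argument of Parsons (1978) and of the asteroidal triples of Lekkerkerker and Boland (1962). Lemma 9 is a form of the monotonicity argument of Bienstock and Seymour (1991).

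The proof uses the symmetry of $f$, and the strategy it produces need not respect a partial order that all strategies in the lottery respect. We do not know whether Theorem 1 remains true under such precedence constraints.
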